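# Geodesic complexes of tame sets change topology in boundedly many octaves

Claude

*Autonomous unpublished manuscript*

## Abstract

The geodesic complex of Dey and Li is a Rips complex whose edge lengths are measured along a neighborhood graph. Its use rests on the expectation that the computed topology stays constant over long ranges of scale. We prove this for compact sets of bounded complexity with arbitrary singularities. These are the members of a definable family in an o-minimal structure, for example the semialgebraic subsets of $\mathbb R^n$ given by a bounded number of polynomials of bounded degree.

The Rips filtration of such a set in its intrinsic metric is constant up to homotopy outside at most $N$ intervals $[s,2s]$. Outside these intervals its homotopy type belongs to a finite list. Both $N$ and the list depend only on the family.

A version holds for finite noisy data. Let the set lie in the unit ball, let the graph radius $\delta$ and the scale $\alpha$ satisfy $0<\delta\le\alpha\le1$, and let $[\delta/2,2\alpha]$ avoid a set of at most $N$ critical scales. Then the geodesic complex of any finite sample within Hausdorff distance $c\alpha^2\delta^2$ has the homotopy type of the $\delta$-offset, where $c>0$ depends only on the family. Below the smallest critical scale this is the homotopy type of the set itself.

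## 1 Introduction

Complexes built on point data depend on a scale, and the right scale is rarely known. The usual remedy is to sweep through all scales and trust the topology that stays unchanged over a long range. We ask whether such ranges must exist, how many there can be, and what is computed on them.

Most guarantees for Rips complexes concern the smallest scales. Hausmann [11] and Latschev [17] recover the homotopy type of a closed Riemannian manifold from its own Rips complex and from those of nearby metric spaces. For Euclidean samples, a single Rips complex is correct under conditions on the reach or the $\mu$-reach [2, 12]. Path metrics have been used for geodesic subspaces [9], for spaces with curvature bounded above [14], and for spaces with Jung-type centers [13]. These hypotheses already fail for the horn $x^2+y^2=z^4$, $0\le z\le1$. At larger scales, Chazal and Oudot [5] recover the homology of offsets from nested pairs of Euclidean Rips complexes. Mémoli and Wang [18] show that a fixed closed analytic Riemannian manifold has a finite Rips barcode in each fixed degree.

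Our starting point is the geodesic complex $\mathcal G^\alpha_\delta(P)$ of Dey and Li [7]. One joins the points of a sample $P$ that are within distance $\delta$, and takes the Rips complex of the shortest path metric at scale $\alpha$. They prove that a pair of these complexes gives the homology of a smooth manifold over a range of scales below its reach and convexity radius. They leave open the extension to piecewise smooth and more general spaces.

We treat all compact sets definable in an o-minimal structure, and all scales at once. Call an interval $[s,2s]$ an *octave*. Let $X$ range over a definable family of compact subsets of the unit ball, and let $\alpha\le1$.

Theorem 3.1 says that the intrinsic Rips filtration of $X$ can change homotopy type only inside a bounded number of octaves. At other scales its type lies in a finite list and survives Gromov–Hausdorff perturbations of size $c\alpha^3$. The constants depend only on the family. In particular they do not deteriorate when members of the family pinch or collapse. The lowest range gives the theorems of Hausmann and Latschev for the intrinsic metric of every compact connected definable set. Octaves cannot be replaced by single values, since the Rips filtration of a circle takes infinitely many homotopy types within one octave [1].

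Theorem 3.2 is the version for data stated in the abstract. It puts no upper bound on $\alpha/\delta$. It settles the extension problem of [7] for definable sets, which include compact piecewise algebraic and subanalytic spaces of mixed dimension.

Interleaving arguments cannot give these results, because they do not exclude short-lived features. Nor does o-minimality apply directly, because the geodesic distance need not be definable and simplices have arbitrarily many vertices. We use o-minimality on boundedly many points at a time, and show that outside a bounded number of octaves they can be moved within $X$ by an approximate dilation. The selection theorem of Fefferman and Shvartsman [10] turns this into a vector field, which is only Hölder continuous. The main step shows that shortest paths are straight enough for a first variation argument to work with such a field. It rests on a polynomial version of a decomposition of Kurdyka and Orro [15] and on the summation method of Young [20]. Our count of scales is in the spirit of quantitative Sard theory [19], and the combinatorial step is a descending link argument of the kind used in [21].

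Section 2 contains the geometry of shortest paths. Section 3 proves the two theorems. Section 4 derives a guarantee for a sweep through the scales, and Section 5 describes the limits of the results.

## 2 Geodesics

Fix an o-minimal expansion of the real field. The reader may take "definable" to mean semialgebraic. We use definable choice, $C^1$ cell decomposition, the monotonicity theorem and Hardt triviality, all with parameters [8].

Fix a definable family $\mathcal X$ of nonempty compact subsets of the closed unit ball of $\mathbb R^n$, and let $X\in\mathcal X$. Unless stated otherwise, the positive constants $c,C,N$ depend only on $\mathcal X$. They may change from line to line.

A $C^1$ cell decomposition of the family splits each $X$ into a bounded number of $C^1$ submanifolds, which we call *strata*. Let $T_x$ be the tangent space at $x$ of the stratum containing $x$. Let $\Pi_x$ and $\Pi_x^\perp$ be the orthogonal projections onto $T_x$ and its orthogonal complement.

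For $\delta>0$, a *$\delta$-chain* is a finite sequence in $X$ whose steps have Euclidean length at most $\delta$. Let $d_\delta(x,y)$ be the infimum of the lengths of $\delta$-chains from $x$ to $y$. Let $d_0$ be the geodesic distance, defined by paths in $X$. Infinite values are allowed. We have
$$|x-y|\le d_\delta(x,y)\le d_0(x,y),$$
with equality on the left if $|x-y|\le\delta$.

A vertex whose two neighbors are within $\delta$ of each other can be deleted. So a chain of length $L$ can be reduced, without becoming longer, to at most $2L/\delta+1$ steps. Finite values of $d_\delta$ are therefore attained by *shortest chains*, whose steps we take to be nonzero.

### 2.1 Straight pieces

We need the following part of the L-regular decomposition theorem with parameters [16].

**Proposition 2.1** *Every definable family of bounded subsets of $\mathbb R^n$ is a finite union of definable families of the following kind. After an orthogonal change of coordinates, each nonempty member is a graph $\{(u,\varphi(u)):u\in B\}$ or a band $\{(u,h):u\in B,\ \varphi(u)<h<\psi(u)\}$. Here $B\subset\mathbb R^{n-1}$ is a $C^1$ cell, and $\varphi,\psi$ are $C^1$ functions whose gradients along $B$ are bounded in terms of $n$.*

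**Lemma 2.1** *For every definable family of bounded subsets of $\mathbb R^n$ there is a constant $C$ with the following property. For $0<\zeta\le1$, each member $A$ is a union of at most $C\zeta^{-n^2}$ sets such that any two points $x,y$ of one set are joined by a Lipschitz path $\gamma:[0,1]\to A$ with*
$$|\gamma'(t)-(y-x)|\le\zeta|y-x|\quad\text{for almost every }t.$$
*For fixed $\zeta$ these sets form definable families.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. It suffices to obtain the error $C\zeta|y-x|$ for a graph or a band.

Cover $B$ by $C\zeta^{-2(n-1)}$ sets on which each of $\nabla\varphi,\nabla\psi$ is within $\zeta$ of a fixed vector. These sets belong to one definable family, with the vectors and $\zeta$ as extra parameters. Apply the induction hypothesis to them, and take the parts of $A$ above the resulting sets. There are at most $C\zeta^{-n^2}$ parts.

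Let $x,y$ lie in one part, and let $u(t)$ be the path joining their projections. Almost everywhere, $(\varphi\circ u)'$ and $(\psi\circ u)'$ differ from their means by at most $C\zeta|x-y|$. This settles the case of a graph.

For a band, let $h(t)$ interpolate the last coordinates of $x,y$ linearly. Choose $\tau>0$ smaller than the values of $h-\varphi\circ u$ and $\psi\circ u-h$ at both ends, and with $2\tau<\min(\psi-\varphi)\circ u$. Use the last coordinate
$$\tilde h=\min\{\max\{h,\varphi\circ u+\tau\},\ \psi\circ u-\tau\}.$$
If $h<\varphi\circ u+\tau$ somewhere, then $h-\varphi\circ u$ is not monotone. Its derivative then takes both signs, so $|(\varphi\circ u)'-h'|\le C\zeta|x-y|$ almost everywhere. The same reasoning applies to $\psi$. Hence $|\tilde h'-h'|\le C\zeta|x-y|$ almost everywhere. ∎

Put $a=2n^2$ and $\theta=1/(2a+1)$.

**Lemma 2.2** *For $0<\zeta\le1$, the set $X$ is a union of at most $C\zeta^{-a}$ sets, called $\zeta$-pieces, such that any $x,y$ in one piece satisfy*
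$$d_0(x,y)\le(1+\zeta)|x-y|,\qquad |\Pi_x^\perp(y-x)|\le4\zeta|x-y|.$$

*Proof.* Cover each stratum by $C\zeta^{-n^2}$ sets on which $\Pi_x$ is within $\zeta$ of a fixed matrix in operator norm. Apply Lemma 2.1 to the definable family of all such sets. The path $\gamma$ gives the first inequality. It lies in the stratum, so $|\Pi_x^\perp\gamma'|\le2\zeta|\gamma'|$ almost everywhere. Integrating gives the second. ∎

By the Arzelà–Ascoli theorem, $d_0(x,y)\le2|x-y|$ also holds on the closure of each $1$-piece. These closures form a finite closed cover, so every $d_\delta$ with $\delta\ge0$ induces the usual topology on $X$.

### 2.2 Shortest chains

**Definition 1** A number $\delta>0$ is *ordinary* if there are no $x,y\in X$ with $|x-y|=\delta$ and $y-x$ orthogonal to both $T_x$ and $T_y$.

At most $N$ numbers are not ordinary. Indeed, they form a definable family of subsets of $\mathbb R$, so it suffices to show that they contain no interval. On such an interval we could choose $x(\delta),y(\delta)$ definably. On a subinterval these would be $C^1$ curves in fixed strata, and the derivative of $|x(\delta)-y(\delta)|=\delta$ would vanish.

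For a chain $x_0,\dots,x_k$ write $\ell_i=|x_i-x_{i-1}|$ and $e_i=(x_i-x_{i-1})/\ell_i$.

**Lemma 2.3** *Let $\delta$ be ordinary. For every shortest $\delta$-chain there are numbers $\lambda_i\ge1$ and vectors $g_i\in T_{x_i}$ with $|g_i|\le1$, such that $\lambda_i=1$ when $\ell_i<\delta$, and*
$$\Pi_{x_{i-1}}(\lambda_ie_i)=g_{i-1},\qquad \Pi_{x_i}(\lambda_ie_i)=g_i\qquad(1\le i\le k).\tag{1}$$

*Proof.* Let $p_i$ vary near $x_{i-1}$ and $q_i$ near $x_i$, within their strata and subject to $|q_i-p_i|\le\delta$. Put $q_0=x_0$ and $p_{k+1}=x_k$. The sequence $q_0,p_1,q_1,\dots,q_k,p_{k+1}$ is a $\delta$-chain. So its length
$$\sum_{i=1}^k|q_i-p_i|+\sum_{i=0}^k|p_{i+1}-q_i|$$
has a local minimum at the initial position.

The active constraints involve disjoint variables, and their differentials are nonzero because $\delta$ is ordinary. The multiplier rule for Lipschitz objectives [6, Section 6.1] therefore applies with coefficient one on the objective. It gives multipliers $\mu_i\ge0$, zero for inactive constraints, and subgradients $h_i$ of the norm at $0$, such that
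$$\Pi_{x_{i-1}}\big((1+\mu_i)e_i-h_{i-1}\big)=0,\qquad \Pi_{x_i}\big((1+\mu_i)e_i-h_i\big)=0.$$
Take $\lambda_i=1+\mu_i$ and $g_i=\Pi_{x_i}h_i$. ∎

A large $\lambda_i$ indicates a step that barely crosses a gap. Put $b_i=\min\{\lambda_i-1,1\}$. The next lemma shows that such steps are rare, and that a Hölder field can be summed against the directions of the chain.

**Lemma 2.4** *Let $0<\delta\le\alpha$ with $\delta$ ordinary, and consider a shortest $\delta$-chain of length $L\le2\alpha$.*

*(a) We have $\delta\sum_i b_i\le C\alpha^{1-\theta}\delta^\theta$.*

*(b) If a vector field $W$ on the vertices satisfies $|W(x)-W(y)|\le\alpha^\theta|x-y|^{1-\theta}$, then for every $j$,*
$$\Big|\sum_{i>j}\langle e_i,W(x_i)-W(x_{i-1})\rangle\Big|\le C\alpha.$$

*Proof.* Rescale so that $\alpha=1$. This does not affect the conclusions of Lemma 2.2. Regard $e$ as a function of arc length on $[0,L]$, equal to $e_i$ along step $i$.

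Fix $\zeta$ and make the $K\le C\zeta^{-a}$ pieces disjoint. Starting at $x_0$, group into one block all steps up to the last vertex in the same piece, if there are such steps. Let the next step be a block by itself, and repeat from its endpoint. No piece is used twice, so there are at most $2K$ blocks.

On each block let $e^\zeta$ be the unit direction of its chord. The integral of $|e-e^\zeta|^2$ over a block is twice the difference between its length and the length of its chord. Each block is a shortest chain, so Lemma 2.2 gives
$$\|e-e^\zeta\|_{L^2}^2\le4\zeta.\tag{2}$$

(a) Suppose that the piece of $x_{i-1}$ contains a vertex $x_j$, with $j\ge i$, of the block containing step $i$. The average $w$ of $e$ over steps $i,\dots,j$ is $x_j-x_{i-1}$ divided by the length of these steps. Hence $|\Pi^\perp_{x_{i-1}}w|\le4\zeta$.

Let $h=|e-e^\zeta|$, and let $Mh$ be its uncentered Hardy–Littlewood maximal function. Along step $i$ we have $|w-e^\zeta|\le Mh$, and so
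$$|\Pi^\perp_{x_{i-1}}e_i|\le4\zeta+h+Mh.$$
At most $K$ steps in each block have no such $j$. The $L^2$ maximal inequality and (2) give
$$\sum_i\ell_i|\Pi^\perp_{x_{i-1}}e_i|^2\le C\zeta+2K^2\delta.$$
For $\zeta=\delta^\theta$ the right side is at most $C\delta^\theta$. By (1), $\lambda_i|\Pi_{x_{i-1}}e_i|\le1$, which implies $b_i\le2|\Pi^\perp_{x_{i-1}}e_i|^2$. Since $b_i=0$ unless $\ell_i=\delta$, part (a) follows.

(b) Put $E_0=e^1$ and $E_m=e^{2^{-m}}-e^{2^{-m+1}}$ for $m\ge1$. By (2), $\|E_m\|_{L^2}\le C2^{-m/2}$, and $\sum_mE_m=e$ on every step.

The steps after $j$ split into at most $C2^{am}$ runs on which $E_m$ is constant. Let these runs have lengths $t_\nu$ and values $w_\nu$. The increments of $W$ telescope on each run, so $E_m$ contributes at most
$$\sum_\nu|w_\nu|t_\nu^{1-\theta}\le\Big(\sum_\nu|w_\nu|^2t_\nu\Big)^{1/2}\Big(\sum_\nu t_\nu^{1-2\theta}\Big)^{1/2}\le C2^{-m(1/2-a\theta)}.$$
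This is summable because $a\theta<1/2$. ∎

### 2.3 Regular scales

Let $\eta>0$ be a constant, to be fixed in Lemma 2.5. For $0<\delta\le\alpha$ put $\omega(s)=\eta\alpha^\theta s^{1-\theta}$.

For $x\in X$, let $\Lambda(x)$ consist of the vectors $v\in T_x$ with $|v|\le1$ and the following property. For every $y\in X$ with $|y-x|=\delta$, there is $u\in T_y$ such that
$$\langle u-v,y-x\rangle\ge0,\qquad |u-v-(y-x)|\le\omega(\delta).\tag{3}$$
The set $\Lambda(x)$ is compact and convex.

**Definition 2** The pair $(\delta,\alpha)$ is *regular* if, for all points $x_1,\dots,x_{2^n}\in X$ at mutual Euclidean distances at most $20\alpha$, there are $v_i\in\Lambda(x_i)$ with
$$|v_i-v_j-(x_i-x_j)|\le\omega(|x_i-x_j|)\quad\text{for all }i,j.\tag{4}$$

Repeated points are allowed. Since $\theta$ is rational, regularity is a definable condition on $X,\delta,\alpha$. We pass from $2^n$ points to a whole ball with the theorem of Fefferman and Shvartsman [10].

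**Proposition 2.2** *Assign a nonempty compact convex subset of $\mathbb R^n$ to each point of a metric space. If every set of at most $2^n$ points admits a $1$-Lipschitz selection, then the whole space admits a selection whose Lipschitz constant is bounded in terms of $n$.*

Let $(\delta,\alpha)$ be regular and let $o\in X$. Apply Proposition 2.2 to the sets $\Lambda(x)-x$ on $X\cap\bar B(o,10\alpha)$, with the metric $\omega(|x-y|)$. We obtain a field $V$ with $V(x)\in\Lambda(x)$. Define
$$z=o-V(o),\qquad W(x)=V(x)-(x-z),\qquad f(x)=\tfrac12|x-z|^2.$$
Then, with $C$ independent of $\eta$,
$$|W(x)-W(y)|\le C\omega(|x-y|),\qquad |W|\le C\eta\alpha.\tag{5}$$
We call $V$ the *dilation field at $o$* and $z$ its *center*. The center may be far from $o$ compared with $\alpha$.

The field $V$ is continuous, tangent to the strata and of norm at most one. By Peano's theorem on a stratum, $\dot x=-V(x)$ has a local solution in $X$ from every point of $X\cap B(o,10\alpha)$. Since $X$ is closed, a maximal such solution continues as long as it stays in this open ball. We do not need uniqueness.

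**Lemma 2.5** *There are constants $\eta>0$ and $0<\kappa<1/10$ such that every dilation field satisfies $|W|\le\kappa\alpha/8$, and the following holds. Let $\delta$ be ordinary and $(\delta,\alpha)$ regular. Let $x_0,\dots,x_k$ be a shortest $\delta$-chain with length in $[\alpha/2,2\alpha]$, with $x_k\in B(o,8\alpha)$, and with $f(x_k)\ge f(x_0)-\kappa\alpha^2$. Then*
$$\langle g_k,V(x_k)\rangle\ge\kappa\alpha.$$
*In particular, $|x_k-z|\ge7\kappa\alpha/8$.*

*Proof.* Rescale so that $\alpha=1$. The constants $C$ in this proof do not depend on $\eta$. Put $m_i=\langle g_i,V(x_i)\rangle$ and $\Delta_i=W(x_i)-W(x_{i-1})$. By (1),
$$m_i-m_{i-1}=\lambda_i\langle e_i,V(x_i)-V(x_{i-1})\rangle=\lambda_i\big(\ell_i+\langle e_i,\Delta_i\rangle\big).$$

Call step $i$ *light* if $\lambda_i\le2$, and *heavy* otherwise. For a light step, (5) gives
$$m_i-m_{i-1}\ge\ell_i+\langle e_i,\Delta_i\rangle-C\eta b_i\delta^{1-\theta}.$$

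A heavy step has length $\delta$. Take $u\in T_{x_i}$ from (3) for $v=V(x_{i-1})$. By (3) and (5), $|V(x_i)-u|\le C\eta\delta^{1-\theta}$. Since $V(x_i)-u\in T_{x_i}$,
$$m_i-m_{i-1}\ge\lambda_i\langle e_i,V(x_i)-u\rangle=\langle g_i,V(x_i)-u\rangle\ge-C\eta\delta^{1-\theta}.$$
Here $b_i=1$, so after enlarging $C$ we get
$$m_i-m_{i-1}\ge\langle e_i,\Delta_i\rangle-C\eta b_i\delta^{1-\theta}.$$

Let $S_j$ be the total length of the light steps after $x_j$, and let $m^+=\max\{m_k,0\}$. Summing over $i>j$ and using both parts of Lemma 2.4 gives
$$m_j\le m^++C\eta-S_j.\tag{6}$$

On the other hand,
$$f(x_i)-f(x_{i-1})=\ell_i\langle e_i,x_i-z\rangle-\tfrac12\ell_i^2\le\ell_i\Big(\frac{m_i}{\lambda_i}+C\eta\Big)-\tfrac12\ell_i^2.$$
By (6), $m_i/\lambda_i\le m^++C\eta$ for every step, and $m_i/\lambda_i\le m^++C\eta-S_i/2$ for a light step. Let $L_1$ and $L_2$ be the total lengths of the light and the heavy steps. We have $\sum_{\text{light}}\ell_i(S_i+\ell_i)\ge L_1^2/2$. Therefore
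$$f(x_k)-f(x_0)\le2m^++C\eta-\big(\tfrac14L_1^2+\tfrac12\delta L_2\big).\tag{7}$$

If $L_1\ge1/4$, the bracket is at least $1/64$. Otherwise Lemma 2.4(a) gives $1/4\le L_2\le C\delta^\theta$, so $\delta$ is bounded below. In both cases the bracket is at least $4\kappa$, for a constant $0<\kappa\le1/256$ independent of $\eta$.

Choose $\eta$ so that the terms $C\eta$ in (5) and (7) are at most $\kappa/8$. Then (7) gives $-\kappa\le2m^+-3\kappa$, so $m_k\ge\kappa$. The last claim follows from $|g_k|\le1$. ∎

From now on $\eta$ and $\kappa$ are fixed. We next show that few scales are irregular.

**Lemma 2.6** *(a) For each $\delta>0$, the numbers $\alpha\ge\delta$ for which $(\delta,\alpha)$ is irregular are covered by $N$ octaves.*

*(b) There is a set of at most $N$ positive numbers, depending only on $X$, such that $(\delta,\alpha)$ is regular whenever $[\delta/2,\alpha]$ contains none of them.*

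*Proof.* Let $\delta(\alpha)$ be a function from a fixed definable family. Let $J$ be the set of $\alpha$ at which $(\delta(\alpha),\alpha)$ is irregular and $\delta'(\alpha)\ge0$. We claim that $\int_Jd\alpha/\alpha\le C$.

We use the following consequence of the monotonicity theorem. If $b(\alpha)$ belongs to a uniformly bounded definable family of vector functions, then $\int|b'|\,d\alpha\le C$. So for fixed $\tau>0$, we have $\alpha|b'|\le\tau$ outside a set of bounded measure for $d\alpha/\alpha$. Call such a set *small*.

Suppose that $h(\alpha)$ belongs to a definable family and $|h|\le20\alpha$. Put $w=h/\alpha$ and $b=|w|^{\theta-1}w$, with $b=0$ where $w=0$. Where $w\ne0$ we have $|b'|\ge\theta|w|^{\theta-1}|w'|$. Taking $\tau=\theta\eta$, we find that outside a small set
$$|\alpha h'-h|=\alpha^2|w'|\le\eta\alpha|w|^{1-\theta}=\omega(|h|).\tag{8}$$
This is also true on intervals where $h=0$.

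For $\alpha\in J$, choose definably points $x_i(\alpha)$ that violate Definition 2, and put $v_i=\alpha x_i'$. Outside a small set, $v_i\in T_{x_i}$ and $|v_i|\le1$, and (8) for $h=x_i-x_j$ gives (4).

For each remaining $\alpha\in J$, some $v_i$ must therefore fail condition (3) at some point $y$. Choose $i$ and $y(\alpha)$ definably, and put $u=\alpha y'$. Outside a further small set, $u\in T_y$, and (8) for $h=y-x_i$ gives the second inequality of (3). The first holds as well, because
$$\langle u-v_i,y-x_i\rangle=\alpha\,\delta(\alpha)\,\delta'(\alpha)\ge0.$$
This contradicts the choice of $y$. Hence $J$ is small. It has a bounded number of components, so it is covered by a bounded number of octaves.

Constant functions $\delta$ give (a).

For (b), consider the values $\alpha$ that occur in an irregular pair. Choose definably $\delta(\alpha)$ so that $(\delta(\alpha),\alpha)$ is irregular and $\delta(\alpha)$ is at least half the supremum of all such choices. Split its domain into boundedly many points and open intervals, on each of which $\delta'\ge0$ or $\delta'<0$. Put the points into our set. Cover the intervals of the first kind by boundedly many octaves, and add the left ends of the octaves.

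On an interval $(s,s')$ of the second kind, $\delta(\alpha)$ is decreasing and at most $\alpha$. Thus $0<\delta(\alpha)\le s$, and we add $s$. Every irregular pair $(\delta,\alpha)$ with $\alpha\in(s,s')$ has $\delta/2\le s\le\alpha$, as required. ∎

## 3 Geodesic complex

The Rips complex of a metric space at scale $\alpha$ consists of its finite subsets of diameter at most $\alpha$.

**Definition 3** For $P\subset\mathbb R^n$ and $\delta>0$, the *geodesic complex* $\mathcal G^\alpha_\delta(P)$ is the Rips complex at scale $\alpha$ for the distance given by $\delta$-chains in $P$. We write $\mathcal G^\alpha_0(X)$ for the Rips complex of $(X,d_0)$.

Thus $\mathcal G^\alpha_\delta(X)$ is the Rips complex of $(X,d_\delta)$ for every $\delta\ge0$, and $\mathcal G^\delta_\delta(X)$ is the Euclidean Rips complex. One notion covers changes of scale, changes of metric and sampling.

**Definition 4** An *$r$-model* for $(\delta,\alpha)$ is a flag complex with a map $\pi$ from its vertices to $X$ such that:

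1. every $x\in X$ has a vertex $p$ with $d_\delta(x,\pi p)<r$;
2. distinct vertices with $d_\delta(\pi p,\pi q)\le\alpha-r$ are adjacent;
3. adjacent vertices satisfy $d_\delta(\pi p,\pi q)\le\alpha+r$.

Inclusions of models are required to respect $\pi$.

In the next two lemmas, $0<\delta\le\alpha\le1$, the number $\delta$ is ordinary, the pair $(\delta,\alpha)$ is regular, and
$$r=\kappa^3\alpha^3/48.$$

**Lemma 3.1** *Let $V,z,f$ be given by the dilation field at $o$. Let $x\in X\cap B(o,6\alpha)$ with $|x-z|\ge7\kappa\alpha/8$. There is $x'\in X$ with $|x'-z|\le4/3$ and $f(x')=f(x)-\kappa^2\alpha^2/8$ such that, for all $y\in X$,*
$$f(y)\le f(x)\ \text{ and }\ d_\delta(x,y)\le\alpha+r\quad\Longrightarrow\quad d_\delta(x',y)\le\alpha-2r.$$

*Proof.* Follow a solution of $\dot x=-V(x)$ in $X$ until $f$ has dropped by $\tau=\kappa^2\alpha^2/8$. Along the way $|x(t)-z|\ge\kappa\alpha/2$, so $|W|\le|x(t)-z|/4$. It follows that
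$$|x(t)-z|\le\tfrac43|V|\le\tfrac43,\qquad \tfrac3{10}\kappa\alpha|V|\le-\frac{d}{dt}f(x(t))\le\tfrac43,$$
and that $|V|$ is bounded away from zero. Hence the path has length at most $\kappa\alpha/2$ and stays in $B(o,7\alpha)$. It ends at a point $x'$ after a finite time $T\ge3\tau/4$.

Fix $y$ as in the statement and put $\phi=d_\delta(y,\cdot)$. The function $\phi(x(t))$ is Lipschitz and at most $2\alpha$. We compute its derivative.

On $\{0<\phi\le2\alpha\}$, chains with at most $4\alpha/\delta+1$ steps suffice. So for this fixed $\delta$ we can choose a shortest chain from $y$ definably in its other endpoint. Partition this set into finitely many $C^1$ cells on each of which:

- the number of steps is constant;
- each vertex is a $C^1$ function with values in one stratum;
- the set of steps of length $\delta$ is constant.

The number of cells plays no role. Let $w$ be tangent to a cell, and let $w_i\in T_{x_i}$ be the induced velocities of the vertices. Then $w_0=0$ and $w_k=w$. Steps with $\lambda_i>1$ have constant length on the cell. By (1), the derivative of $\phi$ along $w$ is therefore
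$$\sum_i\langle e_i,w_i-w_{i-1}\rangle=\sum_i\lambda_i\langle e_i,w_i-w_{i-1}\rangle=\langle g_k,w\rangle.$$

All but countably many of the times at which $x(t)$ lies in a given cell are accumulation points of such times. At those times $\dot x$ is tangent to the cell. So Lemma 2.5 gives, for almost every $t$ with $\phi(x(t))\ge\alpha/2$,
$$\frac d{dt}\phi(x(t))=-\langle g_k,V(x(t))\rangle\le-\kappa\alpha.$$
Consequently $\phi(x')\le\max\{\alpha/2,\ \alpha+r-\kappa\alpha T\}\le\alpha-2r$. ∎

**Lemma 3.2** *Every inclusion of $(r/3)$-models for $(\delta,\alpha)$ is a homotopy equivalence. Any two such models are homotopy equivalent.*

*Proof.* First let $K\subset K'$ be $r$-models on the same finite vertex set. Cover $X$ by finitely many balls $B(o,\alpha)$ with $o\in X$, and add the missing edges one ball at a time. The intermediate flag complexes are $r$-models. So we may assume that both ends of every new edge map into $B(o,3\alpha)$.

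Take the dilation field at $o$. Order the vertices by $f\circ\pi$, breaking ties arbitrarily, and insert them in this order. Inserting $p$ attaches a cone over its lower link, the complex spanned by its earlier neighbors. By the gluing lemma, it suffices to show that the inclusion of the lower links in $K$ and $K'$ is a homotopy equivalence.

Suppose the two links differ. Then a new edge joins $p$ to an earlier vertex, or joins two earlier neighbors of $p$. Thus $\pi p\in B(o,5\alpha)$. The $d_\delta$-length of that edge lies in $[\alpha-r,\alpha+r]$. By Lemma 2.5, its later end maps to a point at distance at least $7\kappa\alpha/8$ from $z$. Hence so does $p$.

Apply Lemma 3.1 to $x=\pi p$, and choose a vertex $p'$ with $d_\delta(x',\pi p')<r$. Then
$$f(\pi p')\le f(x')+2r<f(\pi p),$$
so $p'$ precedes $p$. If $q$ is $p$ or an earlier neighbor of $p$ in $K'$, then $d_\delta(\pi p',\pi q)\le\alpha-r$. So $q=p'$, or $q$ is adjacent to $p'$ in $K$. Both lower links are therefore cones with apex $p'$, and the claim follows.

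If the common vertex set is infinite, compactness of $X$ shows that its finite subsets satisfying condition 1 are cofinal. The inclusion is then a weak equivalence, and hence a homotopy equivalence.

Now let $K\subset K'$ be $(r/3)$-models with vertex sets $P\subset P'$. Choose a retraction $\nu:P'\to P$ with $d_\delta(\pi p,\pi\nu p)<r/3$. Let $K''$ consist of the finite subsets of $P'$ that $\nu$ maps to simplices of $K$. On $K''$ the map $\nu$ is contiguous to the identity, so $K\subset K''$ is a homotopy equivalence. The complexes $K'$, $K''$ and $K'\cap K''$ are $r$-models on $P'$ and contain $K$. By the case already proved, $K\subset K'\cap K''\subset K'$ are homotopy equivalences.

Finally, any two $(r/3)$-models lie in a third. Take the disjoint union of their graphs, join vertices of different models when $d_\delta(\pi p,\pi q)\le\alpha$, and form the flag complex. ∎

To identify the homotopy types we compare with offsets. For a compact set $A$ in a Euclidean space, let $A^s$ be the union of the open balls of radius $s$ centered in $A$. Let $\mathcal C^s(A)$ be the nerve of these balls. The nerve theorem gives $\mathcal C^s(A)\simeq A^s$, compatibly with inclusions [3]. Hardt triviality and triangulation [8] give the following standard facts.

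**Proposition 3.1** *In a definable family of nonempty compact sets, each member $A$ has a uniformly bounded number of positive transition radii such that $A^s\subset A^{s'}$ is a homotopy equivalence whenever $[s,s']$ contains none. Below all these radii, $A^s\simeq A$. The offsets of all members have finitely many homotopy types.*

We also use the two-out-of-six rule. In a sequence of three maps, if both composites of consecutive maps are homotopy equivalences, then so are all three maps.

**Theorem 3.1** *Let $\mathcal X$ be a definable family of nonempty compact subsets of the unit ball. There are constants $N,c>0$ and a finite list of homotopy types with the following property. Let $X\in\mathcal X$, and let $\delta$ be zero or ordinary. There is a union $\Sigma(X,\delta)$ of at most $N$ octaves such that, whenever $0<\alpha\le\alpha'\le1$, $\delta\le\alpha$ and $[\alpha,\alpha']$ misses $\Sigma(X,\delta)$:*

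*(a) the inclusion $\mathcal G^\alpha_\delta(X)\subset\mathcal G^{\alpha'}_\delta(X)$ is a homotopy equivalence;*

*(b) the homotopy type of $\mathcal G^\alpha_\delta(X)$ is on the list;*

*(c) if $d_\delta$ is finite, every metric space at Gromov–Hausdorff distance less than $c\alpha^3$ from $(X,d_\delta)$ has a Rips complex at scale $\alpha$ homotopy equivalent to $\mathcal G^\alpha_\delta(X)$;*

*(d) if $\delta=0$ and $\alpha<\min\Sigma(X,0)$, then $\mathcal G^\alpha_0(X)\simeq X$.*

*Proof.* We first find a bounded union of octaves $\Sigma_0$ such that, for $\alpha\notin\Sigma_0$, the conclusions of Lemma 3.2 hold for $(r/6)$-models. For $\delta>0$, use the octaves of Lemma 2.6(a).

For $\delta=0$, take ordinary numbers $\delta_j\to0$. Lemma 2.6(a) gives $N$ octaves for each $j$. Pass to a subsequence along which their left ends converge in $[0,\infty]$. Let $\Sigma_0$ be the union of $[s/2,4s]$ over the finite positive limits $s$. If $\alpha\notin\Sigma_0$, then $(\delta_j,\alpha)$ is regular for large $j$.

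For large $j$ we also have
$$d_{\delta_j}(x,y)\le\alpha-r/3\quad\Longrightarrow\quad d_0(x,y)\le\alpha-r/6.$$
Otherwise a subsequence of the offending chains would converge to a path in $X$ of length at most $\alpha-r/3$, contradicting the continuity of $d_0$. Since $d_{\delta_j}\le d_0$, every $(r/6)$-model for $(0,\alpha)$ is an $(r/3)$-model for $(\delta_j,\alpha)$. So Lemma 3.2 applies.

The complex $\mathcal G^\beta_\delta(X)$ is an $(r/6)$-model for $(\delta,\alpha)$ when $|\beta-\alpha|\le r/6$. Subdividing $[\alpha,\alpha']$ proves (a). A correspondence of distortion less than $r/6$ makes the Rips complex in (c) an $(r/6)$-model. This proves (c) with $c=\kappa^3/576$.

For (b) and (d) we adapt the embedding of Birbrair and Mostowski [4]. Let $Z_1,\dots,Z_K$ be the closures of the $1$-pieces. Consider sequences in $X$ in which consecutive points lie in a common $Z_j$ or are within distance $\delta$. Let $\sigma(x,y)$ be the smaller of $1$ and the infimum of the Euclidean lengths of such sequences from $x$ to $y$.

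After taking shortcuts, each $Z_j$ contains at most two points of the sequence. So $\sigma$ is a metric, definable uniformly in $X$ and $\delta$. We have $d_\delta\le2\sigma$ wherever $\sigma<1$. We also have $\sigma\le d_\delta$. This is clear for $\delta>0$. For $\delta=0$, follow a path and move repeatedly to its last point that shares a set $Z_j$ with the current point. The sets are closed and finitely many, so this reaches the end in at most $K$ moves.

Define
$$\iota(x)=\big(x,\sigma(x,Z_1),\dots,\sigma(x,Z_K)\big),$$
with the value $1$ for an empty $Z_j$. Then $|\iota x-\iota y|\le(K+1)d_\delta(x,y)$. Conversely, let $s=|\iota x-\iota y|<1/3$ and $y\in Z_j$. There is $w\in Z_j$ with $\sigma(x,w)\le s$. Then $\sigma(w,y)\le|w-y|\le2s$, so $d_\delta(x,y)\le6s$.

Thus $X'=\iota(X)$ is homeomorphic to $X$ and belongs to a fixed definable family. With $A=K+6$ and $2A^2\alpha\le1$, we have
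$$\mathcal C^{\alpha/(2A)}(X')\subset\mathcal G^\alpha_\delta(X)\subset\mathcal C^{A\alpha}(X')\subset\mathcal G^{2A^2\alpha}_\delta(X).\tag{9}$$

Let $\Sigma(X,\delta)$ be a union of octaves covering:

- the interval $[1/(2A^2),1]$;
- all $\alpha$ for which $[\alpha,2A^2\alpha]$ meets $\Sigma_0$;
- all $\alpha$ for which $[\alpha/(2A),A\alpha]$ contains a transition radius of $X'$.

Boundedly many octaves suffice. Outside them, the two-out-of-six rule in (9) gives $\mathcal G^\alpha_\delta(X)\simeq(X')^{A\alpha}$. If $\alpha<\min\Sigma(X,\delta)$, then $A\alpha$ is below all transition radii of $X'$. Proposition 3.1 now gives (b) and (d). ∎

The restriction $\alpha\le1$ is only a normalization. The sequences above show that all finite distances $d_\delta$ are at most $8K$. After shrinking the family by a constant factor, the filtration is constant from scale $1$ on. Similarly, any definable family of compact sets can be scaled definably into the unit ball, and scaling preserves the number of octaves.

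In terms of persistence, all positive finite endpoints of the intrinsic Rips barcode of $X$, in all degrees together, lie in boundedly many octaves. At any other scale the total Betti number is bounded in terms of $\mathcal X$.

For finite samples, a step of length close to $\delta$ may be created or destroyed by noise. The next lemma replaces such a step by a short detour.

**Lemma 3.3** *Let $\delta\le1$, let $(\delta,\delta)$ be regular, and let $0\le\varepsilon\le\delta^2/16$. Any $x,y\in X$ with $|x-y|\le\delta+2\varepsilon$ are joined by a $(\delta-2\varepsilon)$-chain with at most three steps and length at most $|x-y|+16\varepsilon/\delta$.*

*Proof.* Assume $|x-y|>\delta-2\varepsilon$. Move both points by $-V$, where $V$ is the dilation field at $x$ for the pair $(\delta,\delta)$. While their distance is at least $\delta-2\varepsilon$, it decreases at a rate of at least $\delta-2\varepsilon-2\sup|W|\ge\delta/2$. So it reaches $\delta-2\varepsilon$ within time $8\varepsilon/\delta\le\delta/2$. Each point moves at speed at most one. If $x',y'$ are the final positions, the chain $x,x',y',y$ has the required properties. ∎

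**Theorem 3.2** *Let $\mathcal X$ be as in Theorem 3.1. There are constants $N,c>0$ such that each $X\in\mathcal X$ has a set $S(X)$ of at most $N$ positive critical scales with the following property. Let $0<\delta\le\alpha\le1$, and let $P\subset\mathbb R^n$ be a finite set at Hausdorff distance at most $c\alpha^2\delta^2$ from $X$.*

*(a) If $[\delta/2,\delta]$ misses $S(X)$, then $\delta$ is ordinary. If also $\alpha\notin\Sigma(X,\delta)$, then $\mathcal G^\alpha_\delta(P)\simeq\mathcal G^\alpha_\delta(X)$.*

*(b) If $[\delta/2,2\alpha]$ misses $S(X)$, then $\mathcal G^\alpha_\delta(P)\simeq X^\delta$.*

*(c) If $2\alpha<\min S(X)$, then $\mathcal G^\alpha_\delta(P)\simeq X$.*

*Proof.* Let $S(X)$ consist of the numbers from Lemma 2.6(b), the numbers that are not ordinary, the transition radii of $X$, and $1$. In each case of the theorem, $\delta$ is ordinary and both $(\delta,\delta)$ and $(\delta,\alpha)$ are regular.

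Put $\varepsilon=c\alpha^2\delta^2$, and let $\pi p$ be a nearest point of $X$ to $p$. We show that $\mathcal G^\alpha_\delta(P)$ is an $(r/3)$-model when $c$ is small. Every point of $X$ is within $2\varepsilon\le\delta$ of some $\pi p$, which gives condition 1.

An edge $pq$ comes from a $\delta$-chain in $P$ with length at most $\alpha$ and at most $3\alpha/\delta$ steps. Project it to $X$ and apply Lemma 3.3 to each step. This gives
$$d_\delta(\pi p,\pi q)\le\alpha+C\varepsilon\alpha/\delta^2.$$

Conversely, suppose $d_\delta(\pi p,\pi q)\le\alpha$. Take a shortest chain with at most $3\alpha/\delta$ steps and apply Lemma 3.3 to each step. Replace the vertices by points of $P$ within $\varepsilon$, using $p$ and $q$ at the ends. The result is a $\delta$-chain in $P$ of length at most $d_\delta(\pi p,\pi q)+C\varepsilon\alpha/\delta^2$.

The error $C\varepsilon\alpha/\delta^2=Cc\alpha^3$ is at most $r/3$ for small $c$, which gives conditions 2 and 3. Lemma 3.2 yields $\mathcal G^\alpha_\delta(P)\simeq\mathcal G^\alpha_\delta(X)$ in all three cases, and proves (a).

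Assume the hypothesis of (b). Then $(\delta,\beta)$ is regular for all $\beta\in[\delta,\alpha]$. Increasing $\beta$ in small steps, Lemma 3.2 gives $\mathcal G^\delta_\delta(X)\simeq\mathcal G^\alpha_\delta(X)$.

Every $s\in[\delta,2\delta]$ is ordinary and less than $1$, and $(s,s)$ is regular. By Lemma 3.3, $\mathcal G^{s'}_{s'}(X)$ is a model for $(s,s)$ of the precision required in Lemma 3.2 whenever $0\le s'-s\le cs^4$. So $\mathcal G^\delta_\delta(X)\subset\mathcal G^{2\delta}_{2\delta}(X)$ is a homotopy equivalence. Apply Proposition 3.1 and the two-out-of-six rule to
$$\mathcal C^{\delta/2}(X)\subset\mathcal G^\delta_\delta(X)\subset\mathcal C^\delta(X)\subset\mathcal G^{2\delta}_{2\delta}(X).$$
This proves (b). Part (c) follows from (b) and Proposition 3.1. ∎

## 4 Algorithm

We now sweep through the scales with farthest point subsamples, as in [5, 7]. The user chooses the ratio $\rho=\alpha/\delta\ge1$ and the number of rounds $J$. The procedure needs no description of $X$ and none of the constants above.

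**Sweep**$(P,\rho,J)$

1. Let $L$ consist of one point of $P$.
2. For $j=1,\dots,J$:
   - (a) Put $\alpha_j=2^{-j}$ and $\delta_j=\alpha_j/\rho$.
   - (b) While some point of $P$ is farther than $\delta_j^5$ from $L$, add a farthest one to $L$.
   - (c) Output $K_j=\mathcal G^{\alpha_j}_{\delta_j}(L)$.

**Theorem 4.1** *Let $X$ belong to a definable family $\mathcal X$ of nonempty compact subsets of the unit ball. Let $P$ be a finite set at Hausdorff distance at most $\delta_J^5$ from $X$. Apart from at most $C(1+\log\rho)$ rounds, $K_j\simeq X^{\delta_j}$. The remaining rounds form at most $N$ runs of consecutive indices, and the homotopy type is constant on each run. Those with $2\alpha_j<\min S(X)$ give the homotopy type of $X$. The constants $C,N$ depend only on $\mathcal X$.*

*Proof.* In round $j$, the set $L$ is within Hausdorff distance $2\delta_j^5$ of $X$. This is at most $c\alpha_j^2\delta_j^2$ once $2\delta_j\le c$, which excludes a bounded number of initial rounds.

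Each critical scale lies in $[\delta_j/2,2\alpha_j]$ for at most $\log_2\rho+3$ indices $j$. Theorem 3.2 applies to all other rounds. Those whose intervals lie in one component of the complement of $S(X)$ are consecutive, and their offsets are homotopy equivalent by Proposition 3.1. ∎

So a sweep of $J$ rounds on data of this accuracy contains a correct plateau of at least $(J-C(1+\log\rho))/N$ rounds, however small the features of $X$ may be.

## 5 Discussions

**Complexity:** The subsample in round $j$ is $\delta_j^5$-separated. The size of $K_j$ is therefore bounded in terms of $\delta_j$ and $n$, independently of $|P|$. We have not made $N$ and $c$ effective. For semialgebraic sets in a fixed dimension, it is natural to ask for bounds polynomial in the number and degrees of the defining polynomials.

**Noise:** The sample need not lie on $X$, and its displacement may be adversarial within the Hausdorff bound. We do not claim that the exponents in $c\alpha^2\delta^2$ or $c\alpha^3$ are optimal. The number of critical scales is uniform, but their positions are not. A member of a family can have a hole smaller than any given noise level, so a sweep cannot certify that its last plateau shows $X$ rather than an offset.

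**Extensions:** Our results cover piecewise smooth spaces only when they are definable. We also say nothing about the filtration inside the exceptional octaves. For closed analytic Riemannian manifolds the barcode is finite in each fixed degree [18]. Is the same true for the intrinsic metric of every compact definable set?
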